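# How many corrections does the Pure Greedy Algorithm need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temlyakov proved that the Pure Greedy Algorithm (PGA) and the Orthogonal Greedy Algorithm (OGA) have the same order of error relative to $\|f\|^{1-\alpha}\|f\|_{A_1}^{\alpha}$ when $\alpha\le 1/3$. The PGA never revises its coefficients, while the OGA revises them at every iteration. We ask how many revisions in $m$ iterations are needed to match the OGA for larger $\alpha$. For every $\alpha\in(0.365\ldots,1)$ the answer is of order $\log m$. For $\alpha=1$ a positive power of $m$, however small, is necessary and sufficient. Any $o(\log m)$ revisions leave the exponent $0.182\ldots$ of the PGA unchanged. The upper bounds come from an explicit averaging rule, which also works for weak algorithms and in Banach spaces.

## 1. Introduction

We first describe the problem informally. Some greedy algorithms only add new terms to the approximant. Others also recompute the old coefficients at each iteration, and they converge faster. It was discovered in [T2] that this advantage can disappear when the error is compared with a product of two norms of $f$. We treat the number of recomputations as a resource and study how much of it each such product requires.

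Let $H$ be an infinite dimensional real Hilbert space. A dictionary $\mathcal D=-\mathcal D$ is a set of unit vectors with dense span. The Minkowski functional of its closed convex hull is denoted by $\|\cdot\|_{A_1}$, so that $\|f\|\le\|f\|_{A_1}$.

**Pure Greedy Algorithm (PGA).** Put $G_0=0$ and $f_n=f-G_n$. At iteration $n$ select $\varphi_n\in\mathcal D$ maximizing $\langle f_{n-1},\varphi\rangle$ (maximizers are assumed to exist) and set
$$G_n=G_{n-1}+\langle f_{n-1},\varphi_n\rangle\varphi_n .$$

**Corrections.** A *correction* after iteration $n$ replaces $G_n$ by any element of $\operatorname{span}(\varphi_1,\dots,\varphi_n)$. The algorithm then continues from the new residual. A *rule* decides deterministically, from $f$ and $\varphi_1,\dots,\varphi_n$, whether to make a correction and which one.

The OGA is the rule that always takes the orthogonal projection of $f$. The Relaxed Greedy Algorithm [DT] and the Rescaled PGA [P] also correct at every iteration. The back-projection of [MZ] is a single correction at the end. For $\alpha\in(0,1]$ define
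$$\gamma_{m,k}(\alpha,H):=\inf\,\sup\frac{\|f_m\|}{\|f\|^{1-\alpha}\|f\|_{A_1}^{\alpha}} .$$
The infimum is over rules making at most $k$ corrections in $m$ iterations. The supremum is over all $\mathcal D$, all $f$ with $0<\|f\|_{A_1}<\infty$, and all realizations. Clearly $\gamma_{m,k}(\alpha,H)\ge\gamma_{m,k}(1,H)$.

The known results concern the two extreme cases. By [DT] and [T2],
$$\gamma_{m,m}(\alpha,H)\asymp m^{-\alpha/2}\quad(\alpha\le1),\qquad \gamma_{m,0}(\alpha,H)\asymp m^{-\alpha/2}\quad(\alpha\le1/3).$$
See [ST] for an extension to weakness sequences. Let $\nu=1.152\ldots$ be the root of
$$(1+\nu)^{1/(2+\nu)}\Big(1+\frac1{1+\nu}\Big)=1+\frac1\nu,\qquad\text{and put}\quad \beta_*:=\frac{\nu}{2(2+\nu)}=0.182\ldots \tag{1.1}$$
Sil'nichenko [S], improving on [DT] and [KT], proved that
$$\gamma_{m,0}(1,H)\le Cm^{-\beta_*}. \tag{1.2}$$
After the lower bounds of [LT] and [L], Klusowski and Siegel [KS] showed that the exponent $\beta_*$ is sharp. Thus for $\alpha>2\beta_*$ the PGA cannot match the OGA without corrections. Methods mixing greedy and corrective steps have been proposed (see, for instance, [CP]), but we know of no previous study of how many corrections are necessary.

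Write $\log=\log_2$ and $\Lambda:=\log(2+k/\log m)$. We prove the following two theorems.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that for all $m\ge2$, $k\ge0$ and $\alpha\in(0,1]$*
$$c\max\big(m^{-\alpha/2},\,m^{-1/2+c/\Lambda}\big)\le\gamma_{m,k}(\alpha,H)\le C\max\big(m^{-\alpha/2},\,m^{-1/2+C/\Lambda}\big).$$

**Theorem 1.2.** *For every $\beta>\beta_*$ there is $c(\beta)>0$ such that for all $m\ge 2$, $k\ge0$*
$$\gamma_{m,k}(1,H)\ge c(\beta)^{k+1}m^{-\beta}.$$
*For $k\le\log m$ we have $\gamma_{m,k}(1,H)\le C2^{-ck}m^{-\beta_*}$ with absolute constants $c,C>0$.*

They immediately answer our question.

**Corollary 1.1.** *Let $k=k(m)$.*

1. *Let $2\beta_*<\alpha<1$. The bound $\gamma_{m,k}(\alpha,H)=O(m^{-\alpha/2})$ holds if $k\ge C(\alpha)\log m$. Conversely, it implies $k\ge c(\alpha)\log m$ for large $m$.*
2. *The bound $\gamma_{m,k}(1,H)=O(m^{-1/2})$ holds if and only if $k\ge m^{\varepsilon}$ for some $\varepsilon>0$ and all large $m$.*
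3. *If $k=o(\log m)$, then $\gamma_{m,k}(1,H)=m^{-\beta_*+o(1)}$.*

For $1/3<\alpha\le2\beta_*$ we show only that $O(\log m)$ corrections suffice. The case $k=0$ of Theorem 1.2 is due to [S] and [KS]. We use (1.2) for the upper bound in that theorem, and all other proofs are self-contained.

Section 2 contains the upper bounds and Section 3 the lower bounds. Banach spaces are treated in Section 4. The constants $c,C$ may change from line to line.

## 2. Hilbert space. The Weak Greedy Algorithm with corrections

Let $t,b\in(0,1]$. A step of the WGA$(t,b)$ (see [T1]) takes a residual $x$ to $x'=x-a\varphi$, where
$$\varphi\in\mathcal D,\qquad \langle x,\varphi\rangle\ge t\sup_{g\in\mathcal D}\langle x,g\rangle,\qquad a=b\langle x,\varphi\rangle .$$
The PGA is the case $t=b=1$.

Let $K\ge2$ be an integer. An *$(n,K)$-round* consists of the iterations $n+1,\dots,Kn$, with the correction
$$G_{jn}\ \longmapsto\ \Big(1-\frac1j\Big)G_{jn}+\frac1j\,G_n$$
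after iteration $jn$, for $j=2,\dots,K$.

**Weak Greedy Algorithm with base $K$ (WGA$(t,b;K)$).** Make one step of the WGA$(t,b)$, and then perform the $(K^l,K)$-rounds for $l=0,1,2,\dots$.

This algorithm makes at most $(K-1)\lceil\log_Km\rceil$ corrections in $m$ iterations. Their times and weights do not depend on $f$. Averaging with a fixed anchor goes back to Halpern [H], and the weights $1/j$ are those of the Relaxed Greedy Algorithm. Inner greedy loops inside an outer averaging scheme also appear in [LZ].

**Theorem 2.1.** *Let $p=2$. There is $C=C(t,b)$ such that for all $K\ge2$, $m\ge1$ and $\alpha\in(0,1]$ the WGA$(t,b;K)$ satisfies*
$$\|f_m\|\le C\max\big(m^{-\alpha/p},\,m^{-1/p+C/\log K}\big)\,\|f\|^{1-\alpha}\|f\|_{A_1}^{\alpha}. \tag{2.1}$$

In this section $p=q=2$. We keep the letters because Section 4 uses the same proof with $1<q\le 2$ and $1/p+1/q=1$. Put $E(x)=\|x\|^q$. Let $J_x$ be the derivative of $E$ at $x$, and let $|J_x|:=\sup_{g\in\mathcal D}J_x(g)$. Then $|J_x(h)|\le|J_x|\,\|h\|_{A_1}$. We use only the positive homogeneity of the steps and the inequalities
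$$0\le E(x+h)-E(x)-J_x(h)\le C_0\|h\|^q, \tag{2.2}$$
$$|J_x|^p+a^q\le C_0\big(E(x)-E(x')\big). \tag{2.3}$$
They hold here because $J_x=2\langle x,\cdot\rangle$ and $E(x)-E(x')=b(2-b)\langle x,\varphi\rangle^2$. The constants below depend only on $q$ and $C_0$.

**Lemma 2.1.** *Let $x$ be obtained from $x_0$ by $n$ steps without corrections, and let $\Delta=E(x_0)-E(x)$. Then $\|x-x_0\|_{A_1}\le n^{1/p}(C_0\Delta)^{1/q}$, and for every $h$*
$$E(x+h)\le E(x)+\Delta/2+C\big(\|h\|+n^{-1/p}\|h\|_{A_1}\big)^q .$$

*Proof.* By (2.3) and Hölder's inequality, the coefficients of the steps satisfy $\sum a_i\le n^{1/p}(C_0\Delta)^{1/q}$. This proves the first claim.

Also by (2.3), one of the $n$ steps starts at a point $y$ with $|J_y|\le(C_0\Delta/n)^{1/p}$. Hence $J_y(y-x)\le|J_y|\sum a_i\le C_0\Delta$. For $s>0$, (2.2) gives
$$E(y)+J_y(x-sh-y)\le E(x-sh)\le E(x)-sJ_x(h)+C_0s^q\|h\|^q .$$
Take $s=4C_0$ and use $E(x)\le E(y)$. We obtain
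$$J_x(h)\le J_y(h)+\Delta/4+C\|h\|^q.$$
By Young's inequality, $J_y(h)\le\Delta/4+C(n^{-1/p}\|h\|_{A_1})^q$. It remains to apply (2.2) once more. $\square$

Denote $M(n):=n^{1/p}\|f_n\|+\|f_n\|_{A_1}$.

**Lemma 2.2.** *There is $L\ge2$, independent of $n$ and $K$, such that in an $(n,K)$-round*
$$\|f_m\|\le\min\big(\|f_n\|,\ Lm^{-1/p}M(n)\big),\qquad n\le m\le Kn, \tag{2.4}$$
$$M(Kn)\le LM(n), \tag{2.5}$$
$$\|f_{Kn}\|_{A_1}\le\|f_n\|_{A_1}+L(Kn)^{1/p}\|f_n\|. \tag{2.6}$$

*Proof.* Put $h=f_n$ and $R_j=jf_{jn}$, where $f_{jn}$ is taken after the correction. Then $R_1=h$, and by homogeneity $R_j-h$ is obtained from $R_{j-1}$ by $n$ steps. In particular, $\|R_j\|\le j\|h\|$.

Let $\Delta_j=E(R_{j-1})-E(R_j-h)$. Lemma 2.1 gives $E(R_j)\le E(R_{j-1})-\Delta_j/2+Cn^{-q/p}M(n)^q$. Therefore
$$E(R_j)+\frac12\sum_{i=2}^j\Delta_i\le Cj\,n^{-q/p}M(n)^q . \tag{2.7}$$
Thus $\|f_{jn}\|\le C(jn)^{-1/p}M(n)$. Since steps do not increase the norm, (2.4) follows.

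The first claim of Lemma 2.1 and Hölder's inequality give
$$\|f_{Kn}\|_{A_1}\le\|h\|_{A_1}+K^{-1}(Kn)^{1/p}\Big(C_0\sum_{j=2}^K\Delta_j\Big)^{1/q}. \tag{2.8}$$
Together with (2.7) and (2.4), this proves (2.5).

Finally, $E(R_j)-E(R_j-h)\le q\|R_j\|^{q-1}\|h\|\le 2K^{q-1}\|h\|^q$. Telescoping gives $\sum\Delta_j\le2K^q\|h\|^q$, so (2.8) implies (2.6). $\square$

*Proof of Theorem 2.1.* Assume $\|f\|=1$ and put $m_0=\|f\|_{A_1}^p\ge1$. For $m\le m_0$, (2.1) follows from $\|f_m\|\le1$.

Let $m>m_0$, with $K^{l_0}\le m_0<K^{l_0+1}$ and $K^l\le m<K^{l+1}$. We have $\|f_1\|_{A_1}\le m_0^{1/p}+C$. Summing the geometric progression in (2.6), we get $M(K^{l_0})\le Cm_0^{1/p}$. Put $\theta=\log L/\log K$, so that $L^{l-l_0-1}\le(m/m_0)^\theta$. Then (2.4) and (2.5) give
$$\|f_m\|\le C(m/m_0)^{\theta-1/p}\le C(m_0/m)^{\alpha/p}\max\big(1,m^{\theta-(1-\alpha)/p}\big).$$
This is (2.1). $\square$

**Proof of the upper bound in Theorem 1.1.** If $k<2\log m$, then $\Lambda<2$ and the claim follows from $\gamma_{m,0}(\alpha,H)\le1$. Otherwise use the WGA$(1,1;K)$ with $K=1+\lfloor k/(2\log m)\rfloor$. It makes at most $k$ corrections, and $2^\Lambda\le2+2K\le K^3$. Now apply (2.1). $\square$

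**Proof of the upper bound in Theorem 1.2.** Let $\|f\|_{A_1}=1$. For the PGA, the sum of the coefficients with indices in $(2^j,2^{j+1}]$ is at most $2^{j/2}\|f_{2^j}\|$. So (1.2) implies $M(n)\le Cn^{1/2-\beta_*}$.

Fix $K$ with $K^{1/2-\beta_*}\ge2L$. Put $l=\lfloor k/K\rfloor$, so that $K^l\le 2^k\le m$, and put $n=\lfloor m/K^l\rfloor$. Run the PGA for $n$ iterations, perform $l$ consecutive rounds with base $K$, and finish without corrections. Since $nK^l\ge m/2$, (2.5) gives
$$\|f_m\|\le Cm^{-1/2}L^l(m/K^l)^{1/2-\beta_*}\le C2^{-l}m^{-\beta_*}.\qquad\square$$

## 3. Hilbert space. Lower bounds

As in [LT], [L] and [KS], we build the dictionary together with the trajectory. Here the construction must also respond to the rule, as a resisting oracle does [NY]. The main difficulty is that a correction may produce an arbitrary residual, while all the elements used earlier stay in the dictionary. Lemma 3.2 shows that a slow trajectory can still be started. We then estimate the distance from $f$ to the span of all selected elements.

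Fix $\beta\in(\beta_*,1/2)$ and put $\tau=\beta+1/2$. Constants may depend on $\beta$.

**Lemma 3.1.** *There are a continuous curve $w(a)$, $a\ge0$, in a separable Hilbert space and a continuous function $\Phi$ on $\mathbb R$ such that*
$$w(0)=0,\qquad\Phi(0)=1,\qquad\sigma:=\sup|\Phi|<2,$$
*and such that $\Psi(a,a')=\langle w(a),w(a')\rangle$ satisfies, for $a,a'>0$,*
$$|\partial_a\Psi(a,a')|\le C,\qquad-\partial_a\big(a^{-\tau}\Psi(a,a')\big)=a^{-\tau}\Phi\big(\ln(a/a')\big). \tag{3.1}$$

*Proof.* Let $u_0=\ln(1+\nu)$ and
$$\kappa(u)=\begin{cases}(1+\nu)e^{\beta_*|u|}-\nu e^{|u|/2},&|u|\le u_0,\\ \nu e^{-|u|/2},&|u|\ge u_0.\end{cases}$$
By (1.1) the two pieces and their derivatives agree at $\pm u_0$. The function $e^{u/2}\kappa(u)$ increases from $1$ to $\nu$ on $[0,u_0]$. Direct computation gives
$$\frac{e^{-u/2}(\beta_*\kappa-\kappa')}{2\beta_*}=\begin{cases}(1+\nu)e^{-u},&u\ge u_0,\\ 1,&0<u\le u_0,\\ (1+\nu)\big(e^{(\beta_*+1/2)|u|}-e^{|u|}\big),&-u_0\le u<0,\\ -1,&u\le-u_0.\end{cases}$$
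The third expression is monotone and runs from $-1$ to $0$. Consequently,
$$e^{-u/2}|\beta\kappa-\kappa'|\le2\beta_*+\nu(\beta-\beta_*)<2\beta. \tag{3.2}$$

We check that $\kappa$ is positive definite. Since $\kappa'(0+)=-\beta_*$, the Fourier transform of the distribution $\kappa/4-\kappa''$ is
$$\Big(\frac14+\omega^2\Big)\hat\kappa(\omega)=2\beta_*+2\Big(\frac{1+\nu}{2+\nu}\Big)^2\int_0^{u_0}e^{\beta_*u}\cos\omega u\,du .$$
We have $u_0<0.8$, $\beta_*u_0<0.15$ and $x^{-1}\sin x\ge-1/\pi$. So the integral is at least
$$-u_0\big(1/\pi+(e^{\beta_*u_0}-1)/2\big)>-0.32 .$$
The factor in front of it is less than $1$, and $2\beta_*>0.36$. Hence $\hat\kappa>0$.

Let $\phi$ be the triangular probability density on $[-\varepsilon,\varepsilon]$, and put
$$\kappa_1=\frac{\kappa*\phi}{\beta\,(\kappa*\phi)(0)},\qquad\Phi=e^{-u/2}(\beta\kappa_1-\kappa_1').$$
Then $\kappa_1$ is even, positive definite and continuously differentiable, with $|\kappa_1|+|\kappa_1'|\le Ce^{-|u|/2}$. We have $\Phi(0)=1$, and (3.2) gives $\sup|\Phi|<2$ for small $\varepsilon$. The kernel $\Psi(a,a')=\sqrt{aa'}\,\kappa_1(\ln(a/a'))$ is positive definite, so it is the Gram kernel of a continuous curve $w$ with $w(0)=0$. Differentiation gives (3.1). $\square$

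Let $H_0\subset H$ be finite dimensional, and let $A$ be a symmetric compact convex subset of its unit ball. Write $\|x\|_*=\max_{g\in A}\langle x,g\rangle$, and let $\|\cdot\|_A$ be the Minkowski functional of $A$.

**Lemma 3.2.** *There are $\delta\in(0,1)$ and $C_1$, depending only on $\beta$, with the following property. Let $f\in A$ with $\|f\|=\delta^3$, and let $r_0\in H_0$ satisfy $\langle r_0,f\rangle=\|r_0\|_*=1$. Then there are unit vectors $g_n$, numbers $y_n>0$ and orthonormal vectors $e_n\perp H_0$, $n\ge1$, for which (a)–(d) hold. Here $r_n=r_{n-1}-y_ng_n$, and $x_n$ is the projection of $g_n$ onto $H_0$.*

*(a) $\langle r_{n-1},g_n\rangle=y_n$, $\ \|r_{n-1}\|_*\le y_n$, and $|\langle r_{n-1},g_i\rangle|\le y_n$ for all $i,n\ge1$.*

*(b) $x_1=f$, and $x_n\in\frac34A$ for $n\ge2$. For all $n$, $\|x_n\|^2\le C_1/n$ and $\sum_i|\langle g_n,e_i\rangle|\le2$.*

*(c) $y_n/2\le y_i\le C_1(n/i)^\tau y_n$ for $i\le n$.*

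*(d) Given $b_1,\dots,b_M\in\mathbb R$, put $Y_n=\sum_{i\le n}y_ib_i$. There is $\xi=\sum_{n\le M}\xi_ne_n$, depending linearly on the $b_n$, with*
$$\langle\xi,g_n\rangle=b_n,\qquad|\xi_n|\le C_1\Big(|b_n|+\frac{|Y_{n-1}|}{ny_n}\Big),\qquad n\le M.$$

*Proof.* Below, $o(1)$ tends to $0$ with $\delta$, uniformly in the indices and in $H_0,A,f,r_0$. In three mutually orthogonal subspaces of $H_0^\perp$ place the curve $w$ and two orthonormal sequences $\{e_n\}$, $\{e_n'\}$. Let $S_n=e_1+\dots+e_n$. The residuals will be
$$r_n=v_n+T_ne_n',\qquad v_n=h_n+\lambda_n\big(w(N_n)+\delta S_n\big),\qquad h_n\in H_0 .$$
The term with $w$ sustains the slow decay, $S_n$ provides (d), and $T_ne_n'$ makes each step an exact step of the PGA.

*Step 1. The component in $H_0$.* Put $N_0=0$, $\lambda_0=1$, $h_0=r_0$. For numbers $\theta_n\in[0,1]$ to be chosen, put
$$N_n=N_{n-1}+\delta+\theta_n,\qquad\lambda_n=\lambda_{n-1}(1-\theta_n/N_n)^\tau,\qquad\Delta_n=h_{n-1}-h_n .$$
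For $n\le\delta^{-2}$ take $\theta_n=0$ and $\Delta_n=f$. For these $n$ we have $\lambda_n=1$ and $\|h_n-h_0\|\le\delta$.

For $n>\delta^{-2}$ let $h_n$ be the point of $\{x\in H_0:\|x\|_*\le(1+\delta)\lambda_n\}$ nearest to $h_{n-1}$. It maximizes $\langle\Delta_n,\cdot\rangle$ on this set, so by the bipolar theorem
$$\langle\Delta_n,h_n\rangle=(1+\delta)\lambda_n\|\Delta_n\|_A. \tag{3.3}$$
In particular, $\|\Delta_n\|_A$ is finite and continuous in $\theta_n$. It vanishes at $\theta_n=0$. So we can choose $\theta_n$ with $\|\Delta_n\|_A=(1-\theta_n)\lambda_n$.

For all $n\ge1$ we now have
$$\|h_n\|_*\le(1+\delta)\lambda_n,\quad\|\Delta_n\|_A\le(1-\theta_n)\lambda_n,\quad\langle\Delta_n,h_n\rangle=(1-\theta_n+o(1))\lambda_n^2. \tag{3.4}$$
Since $N_n-\theta_n\ge\delta n$, and $\theta_n=0$ for $n\le\delta^{-2}$, we also have
$$0\le\frac{\lambda_{n-1}}{\lambda_n}-1\le\frac{\theta_n}{N_n-\theta_n}\le\min\Big(\delta,\frac1{\delta n}\Big). \tag{3.5}$$

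*Step 2. Inner products.* Let $n,j\ge1$. Use the first relation of (3.1) on $[N_{n-1},N_{n-1}+\delta]$ and the second on $[N_n-\theta_n,N_n]$. This gives
$$\big\langle\lambda_{n-1}w(N_{n-1})-\lambda_nw(N_n),\,w(N_j)\big\rangle=\lambda_n\Big(\int_{N_n-\theta_n}^{N_n}\Big(\frac{N_n}a\Big)^\tau\Phi\Big(\ln\frac a{N_j}\Big)da+o(1)\Big).$$
In the integral $N_n/a=1+o(1)$, by (3.5). Again by (3.5),
$$\sum_i\big|\langle\lambda_{n-1}S_{n-1}-\lambda_nS_n,\,e_i\rangle\big|\le n(\lambda_{n-1}-\lambda_n)+\lambda_n\le2\lambda_n/\delta. \tag{3.6}$$
Put $d_n=v_{n-1}-v_n$. By (3.6), the $e_i$-coordinates contribute at most $2\delta\lambda_n\lambda_j$ in absolute value to $\langle d_n,v_j\rangle$. Adding the three contributions, we obtain
$$|\langle d_n,v_j\rangle|\le(1-\theta_n+\sigma\theta_n+o(1))\lambda_n\lambda_j,\qquad\langle d_n,v_n\rangle=(1+o(1))\lambda_n^2. \tag{3.7}$$

*Step 3. Proof of (a).* Define
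$$T_0=0,\quad T_n=\langle d_n,v_n\rangle^{1/2},\quad y_n=\|r_{n-1}-r_n\|,\quad g_n=(r_{n-1}-r_n)/y_n .$$
Then $\langle r_{n-1}-r_n,r_n\rangle=0$. Hence $\langle r_{n-1},g_n\rangle=y_n$ and
$$y_n^2=\|d_n\|^2+T_{n-1}^2+T_n^2=\langle d_n,v_{n-1}\rangle+T_{n-1}^2 .$$
It follows that $y_1^2=\langle f,r_0\rangle=1$. By (3.5) and (3.7),
$$(2-o(1))\lambda_{n-1}^2\le y_n^2\le(3+o(1))\lambda_n^2,\qquad n\ge2. \tag{3.8}$$
For small $\delta$, (3.4) and (3.8) give $\|r_j\|_*=\|h_j\|_*\le y_{j+1}$ for all $j\ge0$. They also give $x_n=\Delta_n/y_n\in\frac34A$ for $n\ge2$. Clearly $x_1=f$.

It remains to check $|\langle r_j,g_n\rangle|\le y_{j+1}$. For $j=0$ this holds because $x_n\in A$. The cases $j=n-1$ and $j=n$ were treated above. In all other cases $\langle r_j,g_n\rangle=\langle d_n,v_j\rangle/y_n$. By (3.7) and (3.8), its absolute value is at most $(1+o(1))\lambda_j$ if $n=1$, and at most $(\sigma/\sqrt2+o(1))\lambda_j$ if $n\ge2$. Since $\sigma<2$ and $y_{j+1}\ge(\sqrt2-o(1))\lambda_j$, (a) holds for small $\delta$.

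*Step 4. The remaining properties.* Fix a small $\delta$, so that also $\lambda_n\le y_n\le2\lambda_n$ for all $n$. For $n\le\delta^{-2}$ we have $\|x_n\|^2\le\delta^6\le1/n$. For larger $n$, (3.3)–(3.5) give
$$\|\Delta_n\|^2=\langle\Delta_n,h_{n-1}\rangle-\langle\Delta_n,h_n\rangle\le(1+\delta)(\lambda_{n-1}-\lambda_n)\|\Delta_n\|_A\le\frac{2\lambda_n^2}{\delta n}.$$
Together with (3.6), this completes (b).

The sequence $\lambda_n$ is nonincreasing, $\lambda_nN_n^\tau$ is nondecreasing, and $\delta n\le N_n\le2n$. This proves (c).

For (d), take $\xi_n=\delta^{-1}(Y_{n-1}/\lambda_{n-1}-Y_n/\lambda_n)$. Then $\langle\xi,r_n\rangle=-Y_n$ for $0\le n\le M$, so $\langle\xi,g_n\rangle=b_n$. The bound on $\xi_n$ follows from (3.5). $\square$

**Construction of the dictionary.** Fix $m$, a rule with at most $k$ corrections, and $f$ with $\|f\|=\delta^3$. We maintain a finite set $\mathcal S$ of unit vectors, the set $A=\operatorname{conv}(\pm f,\pm\mathcal S)$, and a finite dimensional space $H_0\supset A$. Initially $\mathcal S=\emptyset$ and $H_0=\operatorname{span}f$.

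Let $r\in f+\operatorname{span}\mathcal S$ be the current residual. There are two cases.

- If $\|r\|_*$ is attained at an element of $\pm\mathcal S$, we select that element for the next iteration.
- Otherwise $\|r\|_*=|\langle r,f\rangle|>0$, and we apply Lemma 3.2 to $r_0=r/\langle r,f\rangle$. We select $g_1,g_2,\dots$, multiplied by the sign of $\langle r,f\rangle$, until the rule makes a correction or iteration $m$ is completed. If this takes $M$ iterations, we add $g_1,\dots,g_M$ to $\mathcal S$, and we enlarge $H_0$ by these vectors and $e_1,\dots,e_M$. We call this an *extension*.

We repeat this until $m$ iterations are done. There are at most $k+1$ extensions, of total length at most $m$.

Each selected element maximizes the inner product with its residual over the final set $A$. Indeed, this is true for the current $A$ when the selection, or the extension containing it, is completed; in the second case we use (a). Later extensions preserve it, because the residual then lies in $H_0$ and $x_n\in A$.

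At the end take a unit vector $e\perp H_0$. Let $\mathcal D$ consist of $\pm\mathcal S$, the four vectors $\pm f\pm(1-\|f\|^2)^{1/2}e$, and a symmetrized orthonormal basis of the orthogonal complement of their span. Then $\|f\|_{A_1}\le1$. All residuals are orthogonal to $e$ and to the added basis. So our selections form a realization of the PGA with the given rule and the dictionary $\mathcal D$.

Call $z\in H_0$ *admissible* if $\langle z,f\rangle=1$ and $z\perp\mathcal S$. If $z$ is admissible at the end of the construction, then $\langle z,f_m\rangle=1$, and so
$$\|f_m\|\ge1/\|z\|. \tag{3.9}$$
Both lower bounds follow by finding a short admissible vector.

**Proof of the lower bound in Theorem 1.2.** Fix $\alpha\in(2\beta,1)$ and put $\eta=(1-\alpha)/2$, so that $\tau+\eta<1$. Constants may now also depend on $\alpha$. We maintain an admissible $z$ that itself satisfies a two-norm inequality:
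$$|\langle z,x\rangle|\le W\|x\|^{1-\alpha},\qquad x\in A. \tag{3.10}$$
Initially $z=f/\|f\|^2$ and $W=\delta^{-3}$.

Consider an extension, and put $b_n=-\langle z,x_n\rangle$. By (b) and (3.10), $|b_n|\le CWn^{-\eta}$. By (c),
$$|Y_{n-1}|\le CWy_nn^\tau\sum_{i<n}i^{-\tau-\eta}\le CWy_nn^{1-\eta}.$$
So the vector $\xi$ from (d) satisfies $|\xi_n|\le CWn^{-\eta}$, and hence $\|\xi\|\le CWm^{\alpha/2}$. The vector $z+\xi$ is admissible after the extension.

Let $x\ne0$ belong to the new $A$. Its projection onto the old $H_0$ lies in the old $A$, so $|\langle z,x\rangle|\le W\|x\|^{1-\alpha}$. By (b), $\sum_n|\langle x,e_n\rangle|\le2$. Split the sum $\sum\xi_n\langle x,e_n\rangle$ at $N=\|x\|^{-2}$ and apply the Cauchy–Schwarz inequality to the part $n\le N$. We get
$$|\langle\xi,x\rangle|\le CW\big(N^{\alpha/2}\|x\|+N^{-\eta}\big)=2CW\|x\|^{1-\alpha}.$$
Thus an extension multiplies $W$ by at most a constant. At the end $\|z\|\le C^{k+1}m^{\alpha/2}$. Since $\alpha/2$ can be taken arbitrarily close to $\beta_*$, (3.9) completes the proof. $\square$

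**Proof of the lower bound in Theorem 1.1.** The bound $\frac12m^{-\alpha/2}$ comes from the example in [T2]: the sum of $2m$ vectors of an orthonormal basis has best $m$-term error $m^{1/2}$ in that basis. It remains to prove that $\gamma_{m,k}(1,H)\ge cm^{-1/2+c/\Lambda}$. For this the loss in one extension must be a factor close to $1$. We achieve it by decomposing $z$ into scales, as in the $J$-method of interpolation.

Take $\beta=1/4$, so that all constants are absolute. In the notation of Lemma 3.2, put $B_n=\sum_{i\le n}y_i$. By (c), $B_n\asymp ny_n$, and therefore $B_n/B_i\ge c(n/i)^{1/4}$ for $n\ge i$. So there is an absolute integer $C_2$ with $B_{C_2i}\ge9B_i$ for all $i$. Let $\Gamma\ge4$ satisfy $(9/4)^\Gamma\ge C_2$. No constant below depends on $\Gamma$.

We maintain a measurable function $\zeta:(0,\infty)\to H_0$ and numbers $V,R$ such that
$$\|\zeta(s)\|_*\le1,\qquad\|\zeta(s)\|^2\le\min(V,Rs^{-2\Gamma}),\qquad z=\int_0^\infty\zeta(s)\,ds\ \text{ is admissible}. \tag{3.11}$$
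Initially $\zeta=\|f\|^{-2}f\,\mathbf 1_{(0,1]}$ and $V=R=\delta^{-6}$.

Consider an extension of length $M$. Put $u_n(s)=\langle\zeta(s),x_n\rangle$ and $s_n=(C_1R/n)^{1/(2\Gamma)}$. By (b),
$$|u_1|\le1,\qquad|u_n|\le3/4\quad(n\ge2),\qquad|u_n(s)|\le(s_n/s)^\Gamma .$$
Starting from $Y_0=0$, define functions $b_n$ and $Y_n=Y_{n-1}+y_nb_n$ recursively by
$$b_n(s)=-\operatorname{sign}Y_{n-1}(s)\cdot\min\Big(\frac14,\frac{|Y_{n-1}(s)|}{y_n}\Big),\qquad s>\tfrac23s_n,$$
$$b_n(s)=-u_n(s)-\frac3{2s_n}\int_{2s_n/3}^\infty(u_n+b_n),\qquad s\le\tfrac23s_n .$$
For a given $s$, the second formula applies exactly when
$$n\le i(s):=\big\lfloor C_1R\,(4/9)^\Gamma s^{-2\Gamma}\big\rfloor .$$
For larger $n$ we have $|Y_n(s)|=\max(0,|Y_{n-1}(s)|-y_n/4)$. By the choice of $C_2$, this gives the implication
$$|b_i(s)|\le2\ \text{ for all } i\le i(s)\quad\Longrightarrow\quad Y_n(s)=0\ \text{ for all }n\ge C_2\,i(s). \tag{3.12}$$

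We prove by induction on $n$ that the integral in the definition converges and that
$$|u_n+b_n|\le1,\qquad\int_0^\infty(u_n+b_n)=0. \tag{3.13}$$
Assume this for all smaller indices, so that $|b_i|\le2$ for $i<n$. For $s>\frac23s_n$ the inequality holds, because there $b_n=0$ if $n=1$, and $|u_n|+|b_n|\le\frac34+\frac14$ if $n\ge2$. For $s>s_n$ we have $C_2\,i(s)<n$, so (3.12) gives $Y_{n-1}(s)=0$ and $b_n(s)=0$. Therefore
$$\int_{2s_n/3}^\infty|u_n+b_n|\le\frac{s_n}3+\frac{s_n}{\Gamma-1}\le\frac{2s_n}3 .$$
The second formula for $b_n$ now yields (3.13).

Let $\xi(s)$ be the vector given by (d) for $b_1(s),\dots,b_M(s)$. Its coordinates are bounded by an absolute constant, since $|b_n|\le2$ and $|Y_{n-1}|\le2B_n\le Cny_n$. By (3.12) they vanish for $n>C_2\,i(s)$. Hence
$$\|\xi(s)\|^2\le C\min\big(M,\ 2^{-\Gamma}Rs^{-2\Gamma}\big).$$
The vector $\xi(s)$ is orthogonal to the old $H_0$, and $\langle\zeta+\xi,g_n\rangle=u_n+b_n$. So by (3.13), the function $\zeta+\xi$ satisfies (3.11) after the extension, with $V+CM$ and $R(1+C2^{-\Gamma})$ in place of $V$ and $R$.

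At the end $V\le Cm$ and $R\le C\exp\big(C(k+1)2^{-\Gamma}\big)$. Note that $k+1\le2^\Lambda\log m$ and $\Lambda\ge1$. Taking $\Gamma=C_3\Lambda$ with a large absolute constant $C_3$, we get $R\le Cm^{1/2}$. Then
$$\|z\|\le\int_0^\infty\min\big(V^{1/2},R^{1/2}s^{-\Gamma}\big)\,ds=\frac\Gamma{\Gamma-1}\,V^{\frac12-\frac1{2\Gamma}}R^{\frac1{2\Gamma}}\le Cm^{\frac12-\frac1{4\Gamma}} .$$
By (3.9), the proof is complete. $\square$

**Remark 3.1.** In these examples $f$ is the average of two dictionary elements. The estimates hold for the distance from $f$ to the span of all selected elements, so they are unaffected by a final orthogonal projection.

## 4. Corrections in Banach spaces

Let $X$ be a real Banach space with modulus of smoothness $\rho(u)\le\mu(u):=\gamma u^q$, where $1<q\le2$, and let $p=q/(q-1)$. Denote by $F_x$ the norming functional of $x\neq0$, and put $r(x)=\sup_{g\in\mathcal D}F_x(g)$. Let $t\in(0,1]$ and $b\in(0,1)$. A step of the Dual Greedy Algorithm DGA$(t,b,\mu)$ from [T1] takes $x\ne0$ to $x'=x-a\varphi$, where
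$$\varphi\in\mathcal D,\qquad F_x(\varphi)\ge t\,r(x),\qquad a=\|x\|\Big(\frac{tb\,r(x)}{2\gamma}\Big)^{p-1}.$$
A zero residual is left unchanged. In [T2] this algorithm was shown to have error $O(m^{-\alpha/p})\|f\|^{1-\alpha}\|f\|_{A_1}^\alpha$ for $\alpha\le t(1-b)/(1+t(1-b))$. This threshold is always below $1/2$.

Let DGA$(t,b,\mu;K)$ be the same algorithm with the corrections of the WGA$(t,b;K)$.

**Theorem 4.1.** *The DGA$(t,b,\mu;K)$ satisfies (2.1) with $p=q/(q-1)$ and $C=C(t,b,q,\gamma)$. In particular, for every $\alpha<1$ and $K=\lceil 2^{Cp/(1-\alpha)}\rceil$ it makes $O(\log m)$ corrections and gives*
$$\|f_m\|\le Cm^{-\alpha/p}\|f\|^{1-\alpha}\|f\|_{A_1}^\alpha .$$

*Proof.* The steps are positively homogeneous. So it suffices to verify (2.2) and (2.3) for $E(x)=\|x\|^q$, $J_x=q\|x\|^{q-1}F_x$ and $J_0=0$. The definition of $\rho$ and the inequality $\|x-h\|\ge\|x\|-F_x(h)$ give
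$$\|x+h\|\le\|x\|+F_x(h)+2\gamma\|x\|^{1-q}\|h\|^q. \tag{4.1}$$

The left inequality in (2.2) is convexity. The right one is obvious when $\|h\|\ge\|x\|$. When $\|h\|\le\|x\|=1$, it follows from (4.1) and $(1+u)^q\le1+qu+u^2$ with $u=\|x+h\|-1$. The general case follows by scaling.

Next, (4.1) with $h=-a\varphi$ gives $\|x'\|\le\|x\|-t(1-b)\,a\,r(x)$. Hence
$$E(x)-E(x')\ge\|x\|^{q-1}(\|x\|-\|x'\|)\ge t(1-b)\,a\,|J_x|/q .$$
Since $a$ is a constant multiple of $|J_x|^{p-1}$, both $a^q$ and $|J_x|^p$ are constant multiples of $a|J_x|$. This proves (2.3). $\square$

**Comments on sharpness.** The order $m^{-\alpha/p}$ cannot be improved in $\ell_q$, even for best $m$-term approximation [T2]. Our lower bounds on the number of corrections are proved only for the PGA in Hilbert space.
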